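# Independent Frequencies Make Tensor PCA Robust to Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust tensor PCA seeks the column space of an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ after a fraction $\gamma$ of its lateral slices has been corrupted. For a $\mu$-incoherent matrix, an adversary can prevent recovery once $\gamma$ is of order $1/(\mu r)$. We show that the third mode multiplies this limit by $n_3$, provided that the clean data are noiseless, their Fourier slices are incoherent and independently exchangeable, and the samples are numerous enough. For every $\gamma<1$ and arbitrary outliers, a randomized polynomial-time algorithm returns at most $2/(1-\gamma)$ candidates. With probability at least $0.9$, one of them is exact at all but
$$O\big((1-\gamma)^{-5}\,[\,\gamma\mu r+n_3(\mu r\log n_2)^2/n_2\,]\big)$$
frequencies. For $\mu\ge2$, no estimator can improve the order of the term $\gamma\mu r$. Under an additional unambiguity condition, the entire column space and the outlier set are recovered exactly. The guarantees need no moment or condition-number bounds. In contrast, the tensor nuclear norm program can be defeated by any number of outliers greater than $n_2/r$, whatever $n_3$ is.

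## 1. Introduction

We study the outlier-robust tensor PCA (OR-TPCA) problem of Zhou and Feng [1]. One observes
$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},$$
where $\mathcal L_0$ has tubal rank at most $r$ and $\mathcal E_0$ is supported on at most $\gamma n_2$ lateral slices. The goal is to find the column space of $\mathcal L_0$ and the corrupted slices. Zhou and Feng analyze the convex program
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_{2,1}\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E,\tag{1}$$
for outliers with random locations and well-scattered directions. Wu [3] extends this approach to tensor low-rank representation. The conditions in [1] mirror those for matrices, which leaves a basic question unanswered: does a tensor tolerate more outliers than a matrix does?

The Fourier transform along the third mode turns the problem into about $n_3/2$ matrix problems, each with its own unknown subspace. Taken one at a time, these face two obstacles.

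The first is statistical. Under incoherence alone, outlier pursuit tolerates an adversarial fraction of order $1/(\mu r)$, and this order is optimal [4].

The second is computational. For points in general position, the algorithm of Hardt and Moitra [5] needs an inlier fraction above $r/n_1$. Tyler's estimator has the same threshold [6]. Without general position, going below it is Small Set Expansion hard [5]. Lower fractions can be handled for smoothed data by polynomial lifts [7], and for Gaussian-like inliers by list decoding [8, 9, 10]. The exact algorithm of [10] has a running time whose exponent is polynomial in $1/(1-\gamma)$.

The matrix problems do, however, share their set of corrupted samples. We show that this overcomes both obstacles when the clean samples vary independently from one frequency to another. To spoil many frequencies, the adversary must reuse the same samples, and the reuse creates a dependence between frequencies that can be found efficiently.

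The closest precedent is learning from untrusted batches [11, 12], especially list-decodable regression from batches [13]. There, all entries of a batch share one parameter, and the regression covariates are hypercontractive and well conditioned. Here a sample contributes a single vector to each of many unrelated subspaces, with no such assumptions. We also borrow radial isotropic position [14, 5], the capping of leverage scores by reweighting [15], the use of submodular minimization for subspace recovery [5], semidefinite relaxations for filtering batches [12], and repeated splitting for list decoding [16].

This paper makes three contributions.

1. For incoherent, frequency-exchangeable clean data and arbitrary outliers, we give a polynomial-time list recovery algorithm. For $\gamma$ bounded away from 1 and enough samples, it loses only $O(\gamma\mu r)$ frequencies, however large $n_3$ is (Theorem 1).
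2. Under either of two additional unambiguity conditions, we obtain exact recovery (Theorem 2). For data in general position with $n_1\ge2r$, this allows any fixed $\gamma<1$ and rank of order $n_2/\log^2n_2$, once $n_3$ exceeds a constant depending on $\gamma$.
3. We prove that the loss $\gamma\mu r$ is optimal in order, that some assumption across frequencies is necessary, and that program (1) cannot achieve these guarantees (Theorem 3 and Proposition 4).

## 2. Notations and Preliminaries

### 2.1. Notations

Write $n=n_2$ and $m=\lfloor n_3/2\rfloor+1$. Let $\bar X^{(k)}$ be the $k$-th frontal slice of the DFT of $\mathcal X$ along the third mode. The slices with $k\in[m]$ determine the others by conjugation, and we call these indices *frequencies*.

| Symbol | Meaning |
|---|---|
| $x_{jk},\ l_{jk}$ | the $j$-th columns of $\bar X^{(k)}$ and $\bar L_0^{(k)}$ |
| $U_k$ | the span of $l_{1k},\dots,l_{nk}$ in $\mathbb C^{n_1}$ |
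| $\Theta_0$ | the indices of the nonzero lateral slices of $\mathcal E_0$ |

In the t-product algebra [2], the tubal rank of $\mathcal L_0$ is $\max_k\dim U_k$, and its column space is the tuple $U=(U_k)_{k\in[m]}$. In (1), $\|\mathcal L\|_*=n_3^{-1}\sum_{k\le n_3}\|\bar L^{(k)}\|_*$ and $\|\mathcal E\|_{2,1}=\sum_j\|\mathcal E(:,j,:)\|_F$.

We measure the error of a candidate $F=(F_k)_{k\in[m]}$ by
$$\operatorname{dist}(F,U)=\sum_{k=1}^m\big[\dim(F_k+U_k)-\dim(F_k\cap U_k)\big].$$
In particular, $F_k=U_k$ at all but $\operatorname{dist}(F,U)$ frequencies.

### 2.2. Preliminaries

**Definition 2.1 (Spread family).** A family of vectors in a space $V$ is *$p$-spread in $V$* if, for every $c$, every subspace of codimension $c$ misses at least $pc$ of its members.

A family of $s\ge d$ vectors in a $d$-dimensional space is *in general position* if any $d$ of them are independent. Such a family is $s/d$-spread: a subspace of codimension $c\ge1$ misses at least $s-d+c\ge cs/d$ members.

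**Definition 2.2 ($\tau$-frame).** Let $(v_j)$ be a finite family in $\mathbb C^{n_1}$. Take a subspace $F$ of dimension $d$, an isomorphism $M:F\to\mathbb C^d$, and an invertible $d\times d$ matrix $R$ with $\|R\|^2\le\tau$. Put
$$z_j=\frac{RMv_j}{\|Mv_j\|}\quad\text{if }v_j\in F\setminus\{0\},\qquad z_j=0\quad\text{otherwise}.$$
We call $(z_j)$ a *$\tau$-frame* of $(v_j)$ on $F$ if $\sum_jz_jz_j^*\preceq I_d$. It is *tight* if equality holds.

Note that $\|z_j\|^2\le\tau$, and that a $\tau$-frame restricted to a subfamily is a $\tau$-frame of that subfamily.

## 3. Cross-Frequency Filtering

### 3.1. Formulation

Given a set $T$ of samples and an integer $K$, we solve at each frequency
$$F_k\in\arg\max_F\ \big|\{j\in T:x_{jk}\in F\}\big|-K\dim F.\tag{2}$$
This is outlier pursuit without convex relaxation, and it can be solved in polynomial time. We then compute a tight $(2/K)$-frame $(z_{jk})_{j\in T}$ on $F_k$ (Lemma A).

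Suppose that $F_k\not\subseteq U_k$. Then some unit vector is orthogonal to every clean $z_{jk}$. By tightness, the outliers carry total energy 1 in that direction. At a single frequency, this is no larger than the fluctuations among the clean samples. Over many frequencies it accumulates on the same outliers, while the clean fluctuations do not align. We search for such an imbalance, split the samples along it, and repeat.

### 3.2. Optimization

Given $\gamma,\mu,r$, define
$$\alpha=\min\{1-\gamma,\tfrac58\},\qquad p=\Big\lfloor\frac n{2\mu r}\Big\rfloor,\qquad K=\Big\lfloor\frac{\alpha p}{12}\Big\rfloor,\qquad\tau=\frac2K,$$
$$g=\max\Big\{1,\min\Big(p,\Big\lfloor\frac1{4\gamma}\Big\rfloor\Big)\Big\},\qquad h=\Big\lfloor\frac ng\Big\rfloor,$$
and, for a sufficiently large absolute constant $C$,
$$b=\frac C{(1-\gamma)^5}\Big(\gamma\mu r+\frac{m\,(\mu r\log n)^2}n\Big).\tag{3}$$
Divide the first $gh$ samples into consecutive *blocks* $B_1,\dots,B_h$ of size $g$. The algorithm maintains a partition of $[h]$ into *cells*.

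> **Algorithm 1 (Cross-frequency filtering).**
>
> **Input:** $\mathcal X,\gamma,\mu,r$. Start with the single cell $[h]$.
>
> **While** some cell $W$ is not final:
>
> 1. For each $k$, solve (2) with $T=\bigcup_{a\in W}B_a$, and compute a tight $\tau$-frame $(z_{jk})_{j\in T}$ on $F_k$.
> 2. For $a\in W$, let $\Psi_a=\big(\sum_{j\in B_a}z_{jk}z_{jk}^*\big)_{k\in[m]}$, and let $\bar\Psi$ be the mean of these tuples. Let $H$ be the Gram matrix of the $\Psi_a-\bar\Psi$ in the Frobenius inner product.
> 3. By semidefinite rounding, find $\sigma\in\{\pm1\}^W$ for which $\sigma^\top H\sigma$ is at least half its maximum.
> 4. If $|W|^2\sigma^\top H\sigma<\alpha^2h^2b/4$, declare $W$ final. Otherwise draw a threshold uniformly between the smallest and largest entries of $H\sigma$, and split $W$ according to which entries exceed it.
>
> **Output:** the tuple $(F_k)$ of every final cell with at least $0.9\alpha h$ blocks.

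### 3.3. Subspace Recovery Guarantees

We impose two conditions on the clean tensor.

**Column-Incoherence Condition.** We call $\mathcal L_0$ *$\mu$-incoherent* if, for every $k$, the family $(l_{jk})_{j\in[n]}$ is $n/(\mu r)$-spread in $U_k$.

This holds if all column leverage scores of each $\bar L_0^{(k)}$ are at most $\mu r/n$, which is the condition of [1] imposed at each frequency rather than on average. It holds with $\mu=1$ if the columns of each Fourier slice are in general position in $U_k$.

**Frequency-Exchangeability Condition.** A random tensor $\mathcal L_0$ is *frequency-exchangeable* if $(l_{\pi_k(j),k})_{j,k}$ has the same law as $(l_{jk})_{j,k}$ for all permutations $\pi_1,\dots,\pi_m$ of $[n]$.

This holds when the lateral slices are i.i.d. and their $m$ Fourier components are independent, with arbitrary laws. Examples include i.i.d. centered Gaussian slices with any covariance invariant under cyclic shifts along the third mode, and the synthetic model $\mathcal A*\mathcal B$ of [1, Sec. 5.1].

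**Main Results.** The first theorem assumes nothing about the outliers except their number.

**Theorem 1.** *Let $0<\gamma<1$, $\mu\ge1$, $r\ge1$ and $n\ge100\mu r/(1-\gamma)$. Let $\mathcal L_0$ be frequency-exchangeable, and almost surely $\mu$-incoherent with tubal rank at most $r$. With probability at least $1-n^{-10}$ over $\mathcal L_0$, the following holds for every $\mathcal E_0$ with $|\Theta_0|\le\gamma n$.*

*Algorithm 1 returns at most $2/(1-\gamma)$ candidates, and at most one if $\gamma\le2/5$. With probability at least $0.9$ over its own randomness, one candidate satisfies*
$$\operatorname{dist}(F,U)\le b,$$
*where $b$ is given by (3). For rational input, the running time is bounded by a fixed polynomial in the input length.*

The adversary may choose the locations and values of the outliers after seeing $\mathcal L_0$. The subspaces $U_k$ may even be hyperplanes.

As an illustration, suppose that $n/\log^2n\ge C'(\mu r)^2$. Then a single candidate is exact at 99% of the frequencies whenever
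$$\gamma\le\min\Big\{\frac25,\ \frac{n_3}{C'\mu r}\Big\},$$
where $C'$ is an absolute constant. Up to constants, the second term is $n_3$ times the matrix limit.

**Unambiguity Conditions.** To recover every frequency, the outliers must differ sufficiently from the clean data. Either of the following is enough.

- **(U1)** Every $j\in\Theta_0$ has $x_{jk}\notin U_k$ at more than $2b$ frequencies, and the uncorrupted samples span every $U_k$.
- **(U2)** For every $k$, the vectors $(l_{jk})_{j\in[n]}$ are in general position in $U_k$. Moreover, for some integer $\ell>b/m$, every set of at most $\ell$ outliers is linearly independent modulo $U_k$ at every frequency $k$.

Under (U1), say that a candidate *accepts* $j$ if $x_{jk}\notin F_k$ at no more than $b$ frequencies. Under (U2), it accepts $j$ if $x_{jk}\in F_k$ at every frequency.

**Theorem 2.** *In the setting of Theorem 1, and on the same event for $\mathcal L_0$, suppose that (U1) or (U2) holds. With probability at least $0.9$ over the algorithm, one candidate accepts exactly $[n]\setminus\Theta_0$. The accepted samples span $U_k$ for every $k$.*

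Two cases of (U2), both with $\mu=1$, show its range.

- **Outliers that merely avoid each $U_k$.** Here $\ell=1$, so the outliers may all be identical or arbitrarily close to the subspace. It suffices that $n_3\ge C'\gamma r/(1-\gamma)^5$ and $n/\log^2n\ge C'r^2/(1-\gamma)^5$. For hyperplanes, the threshold of [5, 6] allows only $\gamma\le1/n_1$.
- **Outliers in general position modulo each $U_k$, with $n_1\ge2r$.** Here we may take $\ell=r$. It suffices that $n_3\ge C'/(1-\gamma)^5$ and $r\le(1-\gamma)^5n/(C'\log^2n)$.

## 4. Limits of Recovery

### 4.1. Optimality of the Error Bound

**Theorem 3.** *Let $n_1>r\ge2$, $\mu\ge2$, $n\ge\mu r$ and $b_0=\min\{m,\lfloor\gamma\mu r/2\rfloor\}$. There are a frequency-exchangeable, $\mu$-incoherent $\mathcal L_0$ of tubal rank $r$ and a corruption with $|\Theta_0|\le\gamma n$ that have the following property. For any estimator returning a finite list, almost surely every candidate is wrong at $b_0$ or more frequencies.*

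*If exchangeability is dropped and $\gamma\mu r\ge2$, the same holds with $m$ in place of $b_0$.*

Suppose, in addition to the hypotheses of both theorems, that $\gamma$ is bounded away from 1, that $2\le\gamma\mu r\le m$, and that $n/\log^2n\ge m\mu r/\gamma$. Theorems 1 and 3 then show that the optimal error is $\Theta(\gamma\mu r)$, and that it is attained in polynomial time.

### 4.2. The Convex Program

**Proposition 4.** *Let every Fourier slice of $\mathcal L_0$ have rank exactly $r<n_1$. Replace more than $n/r$ lateral slices by copies of one real slice $o$, whose $k$-th Fourier component is nonzero and orthogonal to $U_k$ for every $k$. Then for no $\lambda>0$ does (1) have a minimizer with column space $U$.*

When the clean columns are in general position and $b<m$, these outliers satisfy (U2) with $\ell=1$, so Theorem 2 covers them.

## 5. Conclusions

For incoherent, frequency-exchangeable data with enough samples, and for $\gamma$ bounded away from 1, an adversary can destroy only on the order of $\gamma\mu r$ frequencies. The rest can be recovered efficiently, with a short list when $\gamma$ is large. The results concern noiseless inliers, and the algorithm is polynomial but not tuned for practice. We do not claim that the exponent 5 or the sample-size term in (3) is optimal.

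## Supplementary Material: Proofs

We use five published facts.

- **(F1)** A matroid on $T$ has $K$ disjoint bases if $|T\setminus A|\ge K(\operatorname{rank}T-\operatorname{rank}A)$ for all $A\subseteq T$ [17].
- **(F2)** A submodular function can be minimized in polynomial time given a value oracle [18].
- **(F3)** For $H\succeq0$, polynomial-time semidefinite rounding gives a sign vector $\sigma$ for which $\mathbb E\,\sigma^\top H\sigma$ is at least $0.63$ times the maximum [19]. The best of $O(\log(1/\delta))$ trials therefore achieves half the maximum with probability at least $1-\delta$.
- **(F4)** By Warren's bound, $N\ge q$ real quadratic polynomials in $q$ variables have at most $(16eN/q)^q$ sign vectors in $\{-,0,+\}^N$ [20].
- **(F5)** A convex $L$-Lipschitz function $Z$ of independent uniform signs satisfies $\Pr(Z>\mathbb EZ+u)\le e^{-u^2/(8L^2)}$ [21, Theorem 6.10, rescaled].

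### A. The Computation at One Frequency

**Lemma A.** *Let $(v_j)_{j\in T}$ be a finite family of vectors and let $K\ge1$ be an integer.*

*(i) Let $F$ maximize $|\{j:v_j\in F\}|-K\dim F$. Then the members lying in $F$ are $K$-spread in $F$. For any subspace $V$, at most $K(\dim V-\dim(F\cap V))$ members lie in $V\setminus F$.*

*(ii) A family that is $K$-spread in $F$ has a tight $(2/K)$-frame on $F$.*

*For Fourier columns of a rational tensor, $F$ and the numbers $|\langle z_i,z_j\rangle|^2$ can be computed in polynomial time.*

*Proof.* For (i), compare the objective at $F$ with its value at a subspace of $F$, and with its value at $F+V$. To find $F$, minimize the submodular function $K\operatorname{rank}(A)-|A|$ by (F2), and take the span of a minimizer.

For (ii), we may discard zero vectors and assume $F\neq\{0\}$. The family spans $F$, and it contains $K$ disjoint bases by (F1). Start with weights $w_j=1$, and define on $F$
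$$A=\sum_jw_jv_jv_j^*,\qquad\theta_j=w_jv_j^*A^{-1}v_j.$$
While some $\theta_j>2/K$, halve that weight $w_j$. This multiplies $\det A$ by $1-\theta_j/2\le e^{-1/K}$.

After $t$ steps, one of the $K$ bases has received at most $t/K$ halvings. Let $\beta>0$ be the smallest Gram determinant of these bases, and let $A_0$ be the initial matrix. Then
$$2^{-t/K}\beta\le\det A\le e^{-t/K}\det A_0.$$
So the process stops within $4K\log(\det A_0/\beta)$ steps.

At termination, identify $F$ isometrically with $\mathbb C^d$. Put $M=A^{-1/2}$ and $y_j=Mv_j/\|Mv_j\|$. Then
$$I_d=\sum_j\theta_jy_jy_j^*\preceq\frac2K\sum_jy_jy_j^*.$$
Hence $R=(\sum_jy_jy_j^*)^{-1/2}$ has $\|R\|^2\le2/K$, and $z_j=Ry_j$ is a tight frame.

For the running time, clear the denominators of the tensor. Then $\beta$ is a nonzero algebraic integer of degree at most $n_3$, and its conjugates have modulus at most $2^{\mathrm{poly}}$ in the input length. Its norm is a nonzero integer, so $\beta\ge2^{-\mathrm{poly}}$. The number of steps is therefore polynomial.

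Finally, put $w_j'=1/(v_j^*A^{-1}v_j)$ and $A'=\sum_jw_j'v_jv_j^*$. Then $|\langle z_i,z_j\rangle|^2=w_i'w_j'|v_i^*A'^{-1}v_j|^2$. All of this is linear algebra over the $n_3$-th cyclotomic field, with numbers of polynomial size. ∎

Algorithm 1 processes fewer than $2h$ cells, and $H$ depends only on the numbers $|\langle z_{ik},z_{jk}\rangle|^2$. Lemma A and (F3) thus give the running-time claim. Drawing thresholds with finite precision changes the probabilities below by a negligible amount.

### B. Clean Samples Are Balanced in Every Frame

The adversary influences the frames, so we need a bound that holds for all frames at once. For disjoint $I,J\subseteq[n]$ with $|I|=|J|$, let
$$\Delta_k(I,J)=\sup\Big\|\sum_{j\in I}z_jz_j^*-\sum_{j\in J}z_jz_j^*\Big\|_F,$$
where the supremum runs over all $\tau$-frames of $(l_{jk})_{j\in I\cup J}$, on all subspaces.

**Lemma B.** *Assume the hypotheses of Theorem 1. There is an absolute constant $C_0$ such that, with probability at least $1-n^{-10}$,*
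$$\sum_{k=1}^m\Delta_k(I,J)^2\le D^2:=C_0\,\tau\,(h+mr\log^2n)\tag{4}$$
*for all disjoint $I,J$ of equal size that are unions of blocks.*

This lemma is the only place where exchangeability is used. The rest of the argument applies to any fixed incoherent $\mathcal L_0$ satisfying (4).

*Proof.* Fix $I=\{i_1,\dots,i_t\}$ and $J=\{j_1,\dots,j_t\}$.

*Symmetrization.* Swap $l_{i_uk}$ and $l_{j_uk}$ with probability $1/2$, independently for every $u$ and $k$. This preserves the law of $\mathcal L_0$. Condition on the array before the swaps, and encode the swaps by independent signs $\varepsilon_{ku}$. Then
$$\Delta_k=\sup\Big\|\sum_{j\in I\cup J}\eta_jz_jz_j^*\Big\|_F,\qquad\eta_{i_u}=\varepsilon_{ku},\quad\eta_{j_u}=-\varepsilon_{ku},$$
where the set of frames does not depend on the signs.

*A small family of test sets.* Fix $k$. Let $\mathcal S$ consist of the sets
$$\{j\in I\cup J:\ l_{jk}\in F,\ |\varphi(l_{jk})|>|\psi(l_{jk})|\},$$
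where $F$ is a subspace and $\varphi,\psi$ are linear functionals on $U_k$.

The set of indices with $l_{jk}\in F$ is determined by at most $r$ of the vectors, so it has at most $(n+1)^r$ possibilities. The inequalities are quadratic in at most $4r$ real variables. By (F4), $\log|\mathcal S|=O(r\log n)$.

Let $\Gamma$ be the smallest nonnegative number such that $|\sum_{j\in S}\eta_j|\le\Gamma\sqrt{|S|}$ for all $S\in\mathcal S$. Each of these sums involves at most $|S|$ independent signs, with coefficients $\pm1$. Hoeffding's inequality gives $\Pr(\Gamma>u)\le2|\mathcal S|e^{-u^2/2}$. Hence $\mathbb E\Gamma^2=O(r\log n)$.

*Reducing frames to test sets.* Take any $\tau$-frame, with data $F,M,R$, and any orthogonal projection $\Pi$ of rank $a$. Put $P=R^*\Pi R/\tau$, so that $0\preceq P\preceq I_d$. With independent standard complex Gaussian vectors $\xi,\xi'$, define on $F$
$$\varphi(v)=\xi^*P^{1/2}Mv,\qquad\psi(v)=\xi'^*(I_d-P)^{1/2}Mv.$$
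Restrict these functionals to $F\cap U_k$ and extend them to $U_k$. They define a random set $S\in\mathcal S$.

For $v\in F\setminus\{0\}$, the variables $|\varphi(v)|^2$ and $|\psi(v)|^2$ are independent exponentials whose means sum to $\|Mv\|^2$. The first is the larger with probability $(Mv)^*P(Mv)/\|Mv\|^2$. Therefore, for every $j\in I\cup J$,
$$\Pr(j\in S)=\|\Pi z_j\|^2/\tau.$$
Since $\sum_jz_jz_j^*\preceq I_d$, we get $\mathbb E_S|S|\le a/\tau$. With $Y=\sum_j\eta_jz_jz_j^*$, it follows that
$$|\operatorname{tr}(\Pi Y)|=\tau\Big|\mathbb E_S\sum_{j\in S}\eta_j\Big|\le\tau\Gamma\sqrt{\mathbb E_S|S|}\le\Gamma\sqrt{\tau a}.$$

Apply this to the projection onto eigenvectors for the $a$ largest positive eigenvalues of $Y$. The $a$-th of these eigenvalues is then at most $\Gamma\sqrt{\tau/a}$. The same holds for $-Y$. Since $\operatorname{rank}Y\le r$,
$$\Delta_k^2\le2\tau\Gamma^2(1+\log r),\qquad\text{so}\qquad\mathbb E\Delta_k^2=O(\tau r\log^2n).$$

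*Concentration.* In any $\tau$-frame, the symmetric nonnegative matrix $(|\langle z_i,z_j\rangle|^2)$ has $i$-th row sum at most $\|z_i\|^2\le\tau$. Hence $\|\sum_j\eta_jz_jz_j^*\|_F^2\le\tau\|\eta\|^2$ for every real vector $\eta$.

Thus $Z=(\sum_k\Delta_k^2)^{1/2}$ is a seminorm in $(\varepsilon_{ku})$ with Lipschitz constant at most $\sqrt{2\tau}$. By (F5), with probability at least $1-3^{-h}n^{-10}$,
$$Z\le O\Big(\sqrt{\tau mr\log^2n}\Big)+4\sqrt{\tau(h\log3+10\log n)}.$$
There are at most $3^h$ pairs $(I,J)$, and a union bound finishes the proof. ∎

### C. Proof of Theorem 1

**Parameters.** We have $\alpha\ge\frac58(1-\gamma)$ and $p\ge49/(1-\gamma)$, so $K\ge2$. Also $K\ge\alpha p/24$ and $p\ge n/(4\mu r)$. Therefore
$$\tau\le\frac{192\,\mu r}{\alpha n},\qquad\frac hn\le\frac1g\le8\gamma+\frac{4\mu r}n.$$
Substitute these bounds into (4). For $C$ large enough in (3),
$$D^2\le10^{-6}\alpha^4b.\tag{5}$$

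The cells are disjoint, so the list has at most $10/(9\alpha)\le2/(1-\gamma)$ members. For $\gamma\le2/5$ we have $10/(9\alpha)<2$.

Fix an $\mathcal L_0$ satisfying (4), and any corruption with $|\Theta_0|\le\gamma n$. Call a block *clean* if it misses $\Theta_0$, and let $s$ be the number of clean blocks. If $g=1$, then $s\ge(1-\gamma)h$. If $g>1$, the number of other blocks is at most
$$\gamma n\le\frac n{4g}\le\frac{h+1}4\le\frac{3h}8,$$
because $h\ge2$. In both cases $s\ge\alpha h$.

**Step 1: most clean blocks stay together.** Consider a split of a cell $W$. Let $Q$ be the unit vector in the direction of $\sum_a\sigma_a(\Psi_a-\bar\Psi)$, and put $f_a=\langle Q,\Psi_a-\bar\Psi\rangle$. Then $f$ is a positive multiple of $H\sigma$, it has mean zero, and $\sum_a|f_a|\ge\sqrt{\sigma^\top H\sigma}$. The splitting rule gives
$$\sum_{\{a,a'\}\subseteq W}|f_a-f_{a'}|\ge\frac{|W|}2\sum_a|f_a|\ge\frac{\alpha h\sqrt b}4.\tag{6}$$

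The pairs of clean blocks in $W$ can be partitioned into at most $s$ matchings. For one matching, let $I$ be the union of the blocks with the larger score in each pair, breaking ties arbitrarily. Let $J$ be the union of their partners.

On clean blocks $x_{jk}=l_{jk}$, so the algorithm's frames restrict to $\tau$-frames of $(l_{jk})_{j\in I\cup J}$. By Cauchy–Schwarz and (4), the sum of $|f_a-f_{a'}|$ over the matching is at most $D$. Hence
$$\sum_{\text{clean }\{a,a'\}\subseteq W}|f_a-f_{a'}|\le sD.\tag{7}$$

A uniform threshold separates a pair with probability proportional to $|f_a-f_{a'}|$. Condition on everything before the threshold is drawn. By (6) and (7), the expected number of clean pairs separated is at most $4sD/(\alpha h\sqrt b)$ times the expected number of all pairs separated.

Each pair is separated at most once during the run, and there are fewer than $h^2/2$ pairs. The expected total number of separated clean pairs is therefore at most $2shD/(\alpha\sqrt b)$.

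Suppose that the final cells contain $s_1,s_2,\dots$ clean blocks, with every $s_i<0.9s$. Then $(s^2-\sum_is_i^2)/2\ge s^2/20$ clean pairs have been separated. By Markov's inequality and (5), this has probability at most
$$\frac{40hD}{\alpha s\sqrt b}\le\frac{40D}{\alpha^2\sqrt b}\le0.04.$$
By (F3), we can make all calls to step 3 of the algorithm succeed with probability at least $0.99$.

So with probability at least $0.95$, all those calls succeed and some final cell $W$ contains $s'\ge0.9\alpha h$ clean blocks. Its tuple $(F_k)$ is in the output. Let $G$ be the union of its clean blocks, and write
$$c_k^+=\dim F_k-\dim(F_k\cap U_k),\qquad c_k^-=\dim U_k-\dim(F_k\cap U_k).$$
Then $\operatorname{dist}(F,U)=\sum_kc_k^++\sum_kc_k^-$. We bound the two sums separately.

**Step 2: few spurious dimensions.** Let $e_+=\sum_kc_k^+$, and suppose that $e_+\ge b/2$. In the frame of $W$ at frequency $k$, let $\Pi_k$ project onto the orthogonal complement of $RM(F_k\cap U_k)$. It has rank $c_k^+$. It annihilates $z_{jk}$ for every uncorrupted $j$, since either $x_{jk}\in F_k\cap U_k$ or $z_{jk}=0$.

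The tuple $Q=(\Pi_k)_k/\sqrt{e_+}$ has norm 1. The numbers $\langle Q,\Psi_a\rangle$ vanish on the $s'$ clean blocks. By tightness they sum to $\sqrt{e_+}$, so their mean is $\sqrt{e_+}/|W|$. Positive and negative deviations from a mean have equal total size. Hence
$$\max_{\sigma'\in\{\pm1\}^W}\sqrt{\sigma'^\top H\sigma'}\ \ge\ \sum_a|\langle Q,\Psi_a-\bar\Psi\rangle|\ \ge\ \frac{2s'\sqrt{e_+}}{|W|}.$$
The algorithm's vector $\sigma$ therefore satisfies
$$|W|^2\sigma^\top H\sigma\ge2s'^2e_+\ge0.81\,\alpha^2h^2b.$$
This contradicts the fact that $W$ is final. Thus $\sum_kc_k^+<b/2$.

**Step 3: few missing dimensions.** Let $\Omega$ be the union of all the blocks. The family $(l_{jk})_{j\in[n]}$ is $2p$-spread in $U_k$, and $\Omega$ omits fewer than $g\le p$ indices. So $(l_{jk})_{j\in\Omega}$ is $p$-spread in $U_k$.

Partition $\Omega\setminus G$ into $q=\lceil h/s'\rceil-1$ sets $J_1,\dots,J_q$, each a union of at most $s'$ blocks. For each $u$, choose a union of blocks $I_u\subseteq G$ with $|I_u|=|J_u|$. These choices do not depend on $k$. They satisfy $q\le10/(9\alpha)$ and $q+1\le3/\alpha$.

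Fix $k$ and write $c=c_k^-$. By Lemma A(ii), the family $(l_{jk})_{j\in\Omega}$ has a tight $(2/p)$-frame $(z_j)$ on $U_k$. This is also a $\tau$-frame. Let $\Pi$ be the rank-$c$ projection onto the orthogonal complement of the image of $F_k\cap U_k$ in this frame. Put $w(A)=\sum_{j\in A}\|\Pi z_j\|^2$, so that $w(\Omega)=c$.

By Lemma A(i), at most $Kc$ indices $j\in G$ have $l_{jk}\notin F_k$. Only these contribute to $w(G)$, so
$$w(G)\le\frac{2Kc}p\le\frac{\alpha c}6.$$
Moreover, $w(J_u)\le w(I_u)+\sqrt c\,\Delta_k(I_u,J_u)$ and $w(I_u)\le w(G)$. Summing over $G,J_1,\dots,J_q$ gives
$$c\le(q+1)\frac{\alpha c}6+\sqrt c\sum_u\Delta_k(I_u,J_u)\le\frac c2+\sqrt c\sum_u\Delta_k(I_u,J_u).$$
It follows that $c\le4q\sum_u\Delta_k(I_u,J_u)^2$. Now sum over $k$ and use (4) and (5):
$$\sum_kc_k^-\le4q^2D^2\le\frac{5D^2}{\alpha^2}\le\frac b2.$$
Together with Step 2, this gives $\operatorname{dist}(F,U)\le b$. ∎

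### D. Proof of Theorem 2

Use the cell $W$, the set $G$ and the candidate $F$ from Section C.

Suppose that (U1) holds. We have $F_k\ne U_k$ at no more than $b$ frequencies. An uncorrupted sample can lie outside $F_k$ only at those frequencies, so it is accepted. An outlier lies outside $F_k$ at more than $2b-b=b$ frequencies, so it is rejected. The accepted samples span each $U_k$ by assumption.

Suppose that (U2) holds. Since $gh\ge n/2$ and $K\le\alpha n/(24r)$, we have $|G|\ge0.45\alpha n\ge10Kr$. By general position, $(l_{jk})_{j\in G}$ is $10K$-spread in $U_k$. So at least $10Kc_k^-$ of these vectors lie outside $F_k$, whereas Lemma A(i) allows at most $Kc_k^-$. Hence $c_k^-=0$, that is, $U_k\subseteq F_k$ for every $k$. All uncorrupted samples are therefore accepted, and they span each $U_k$.

Now let $c=c_k^+\ge1$. By Lemma A(i), at least $Kc\ge c+1$ samples lie in $F_k\setminus U_k$. They are outliers, and any $c+1$ of them are dependent modulo $U_k$. Thus $c\ge\ell$.

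Since $\sum_kc_k^+\le b<m\ell$, some frequency has $F_k=U_k$. Every outlier lies outside $U_k$ at that frequency, so every outlier is rejected. ∎

### E. Proof of Theorem 3

Let $t=\lceil n/(\mu r)\rceil$, so that $t\le2n/(\mu r)\le n/r$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$. At frequency $k$, take $t$ copies of $e_r+\xi_ke_{r+1}$. Fill the other $n-t$ columns with the standard basis vectors $e_1,\dots,e_{r-1}$, as evenly as possible.

Each of these $r-1$ vectors appears at least $\lfloor n/r\rfloor\ge n/(\mu r)$ times. A subspace of codimension $c$ in $U_k$ misses at least $c$ of the $r$ independent directions, so $\mu$-incoherence holds.

Order the columns by an independent uniform permutation at each frequency. Conjugate symmetry then defines a real, frequency-exchangeable tensor $\mathcal L_0$.

At each frequency $k\le b_0$, the adversary replaces all copies of $e_r+\xi_ke_{r+1}$ by zero. This alters at most $tb_0\le\gamma n$ lateral slices. The resulting $\mathcal X$ is independent of $\xi_1,\dots,\xi_{b_0}$. Distinct values of $\xi_k$ give distinct subspaces $U_k$. Hence, almost surely, no member of a finite list is correct at any $k\le b_0$.

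Without exchangeability, use the same column order at every frequency. Altering $t\le\gamma n$ slices then erases all of $\xi_1,\dots,\xi_m$. ∎

### F. Proof of Proposition 4

Let $t>n/r$ be the number of copies of $o$. Suppose that a minimizer $(\mathcal L,\mathcal E)$ has column space $U$.

At a replaced index $j$, the slice $\mathcal L(:,j,:)$ is orthogonal to $o$. If it were nonzero, setting it to zero would strictly decrease $\|\mathcal X-\mathcal L\|_{2,1}$ without increasing $\|\mathcal L\|_*$. So $\mathcal E(:,j,:)=o$ at all $t$ replaced indices.

By optimality, there is a tensor $\mathcal Y\in\partial\|\mathcal L\|_*\cap\lambda\,\partial\|\mathcal E\|_{2,1}$. Each $\bar Y^{(k)}$ has operator norm at most 1, and at least $r$ of its singular values equal 1. Each lateral slice of $\mathcal Y$ has norm at most $\lambda$. Parseval's identity gives
$$r\le\|\mathcal Y\|_F^2\le n\lambda^2.$$

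At the replaced indices, all lateral slices of $\mathcal Y$ equal $y=\lambda o/\|o\|_F$. The operator norm bound gives $t\|\bar y_k\|^2\le1$ for each Fourier component $\bar y_k$. Averaging over all $n_3$ components gives $t\lambda^2\le1$. Hence $t\le n/r$, a contradiction. ∎
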